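\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\Order}[1]{\mathrm{O}(#1)}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\keywords{optimization, ordinary differential equations, time rescaling, linear stability}

\title[A short proof of the essential convergence rate theorem]{A short proof and a correction of the essential convergence rate theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ushiyama, Sato and Matsuo justified their essential convergence rate by the following theorem: after a time rescaling with monotonic derivative, $k$ stable steps of a numerical method cover only $\Order{k}$ units of the original time. We show by one telescoping inequality that this bound holds outside a set of steps of finite total length. The exception cannot be removed, since the theorem as originally stated has a smooth scalar counterexample. Our result strengthens the subsequence version stated later by the same authors, with the same optimal constant. For the usual rescalings we also obtain the original bound at every step.
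\end{abstract}

\maketitle

\section{Introduction}

Many methods for minimizing a function $f\colon\RR^d\to\RR$ are discretizations of ordinary differential equations (ODEs). Gradient descent comes from $\dot x=-\nabla f(x)$, and Su--Boyd--Cand\`es~\cite{Su} associated Nesterov's accelerated method with
\[
  \ddot x+\frac3t\dot x+\nabla f(x)=0 .
\]
In both cases the method and the ODE have matching convergence rates for smooth convex $f$. The rate of an ODE, however, depends on the clock: replacing $t$ by $\alpha(t)$ makes it as fast as one likes~\cite{Wibisono}. Rates can be compared only after the time scale has been normalized (cf.~\cite{MJ}).

Ushiyama--Sato--Matsuo~\cite{USM22} proposed the time scale in which the Jacobian of the vector field has spectral radius $\Theta(1)$, and called the resulting rate \emph{essential}. Their main theorem \cite[Theorem~5]{USM22} concerns a rescaling $\alpha$ of this time scale with monotonic $\dot\alpha$. It asserts that, if the rescaled ODE is integrated stably on a grid $\{t_k\}$ by a method with a bounded stability domain, then for some $k_0$
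\begin{equation}\label{claim}
  \alpha(t_{k_0+k})-\alpha(t_{k_0})=\Order{k}.
\end{equation}
Their extended paper \cite[Theorem~2]{USM25}, which is the work closest to ours, states the bound with an explicit constant, but only for infinitely many $k$.

The difficulty is that stability restricts a step through the value of $\dot\alpha$ at its beginning, while $\dot\alpha$ may be far larger at its end. Both papers extract the indices at which $\dot\alpha(t_k)/\dot\alpha(t_{k-1})$ is large and compare these ratios with the gaps between the indices. The second also uses the Silverman--Toeplitz theorem.

In this note we replace that analysis by the monotonicity of a single sequence. We must first say that \eqref{claim} cannot be proved as stated, because it is false (Proposition~\ref{counter}). Under the same hypotheses we prove that it holds outside a set of steps of finite total length (Theorem~\ref{main}). This contains \cite[Theorem~2]{USM25} in full. Under mild further conditions, which cover all the rescalings listed as typical in~\cite{USM22}, we obtain \eqref{claim} with no exception (Corollary~\ref{all}).

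The elementary estimates \eqref{step} and \eqref{inc} below, and the easy cases of decreasing $\dot\alpha$ and of bounded ratios, are due to~\cite{USM22}; we prove them again. Telescoping a Lyapunov function is standard in optimization (cf.~\cite{Wilson}). The form of our conclusion is modeled on Borel's lemma~\cite{Borel,HK}, by which a positive, continuous, nondecreasing function $F$ satisfies $F(t+1/F(t))\le2F(t)$ outside a set of finite measure. Our proofs do not rely on any of these references.

\section{Preliminary: stability}

We need one notion from numerical analysis.

\begin{dfn}[cf.~\cite{Hairer}]
Suppose that one step of size $h$ of a numerical method for $\dot y=\lambda y$ multiplies $y$ by $R(h\lambda)$. The \emph{stability domain} of the method is $S=\{z\in\CC : |R(z)|\le1\}$. We put $r=\sup_{z\in S}|z|$.
\end{dfn}

For instance, the explicit Euler method has $R(z)=1+z$ and $r=2$. For a system with Jacobian $J$, a step of size $h>0$ is regarded as stable if the eigenvalues of $hJ$ belong to $S$. We shall use only the consequence
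\begin{equation}\label{radius}
  h\,\rho(J)\le r,
\end{equation}
where $\rho$ denotes the spectral radius.

\section{Essential convergence rate}

We recall the framework of~\cite{USM22}. Let $g\colon\RR^{d'}\times\RR_{\ge0}\to\RR^{d'}$, $d'\ge d$, be a differentiable vector field such that $f(y(t))\to f^\star:=\min f$ for every solution of $\dot y=g(y,t)$. Here $f$ is evaluated on the first $d$ coordinates. A \emph{time rescaling} is an increasing differentiable function $\alpha\colon\RR_{\ge0}\to\RR_{\ge0}$ with $\alpha(0)=0$ and $\alpha(t)\to\infty$. The curve $y(\alpha(t))$ solves the ODE with vector field $\dot\alpha(t)g(y,\alpha(t))$, and $[g]$ denotes the class of vector fields related to $g$ in this way.

\begin{dfn}[\cite{USM22}]
A field $g_0\in[g]$ is a \emph{proper representative} if $\rho(\partial g_0/\partial y)=\Theta(1)$ as $t\to\infty$. If its solutions satisfy $f(y(t))-f^\star=\Theta(\beta(t))$, then $\beta$ is an \emph{essential convergence rate} of $[g]$.
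\end{dfn}

Let a numerical method with step sizes $h_k>0$ be applied to $\dot y=\tilde g(y,t)$, and let $y^{(k)}$ be its output at time $t_k=h_1+\dots+h_k$. The hypotheses of \cite[Theorem~5]{USM22} are the following.
\begin{itemize}
\item[(A1)] $\tilde g(y,t)=\dot\alpha(t)g_0(y,\alpha(t))$, where $g_0$ is a proper representative and $\alpha$ is a time rescaling with monotonic $\dot\alpha$.
\item[(A2)] The stability domain $S$ is bounded and is the same at every step.
\item[(A3)] The eigenvalues of $h_k\frac{\partial\tilde g}{\partial y}(y^{(k-1)},t_{k-1})$ belong to $S$ for all $k\ge1$.
\end{itemize}
We keep two conventions from the proof in~\cite{USM22}, both of which are explicit assumptions in~\cite{USM25}. First, $t_k\to\infty$; otherwise $\alpha(t_k)$ is bounded and \eqref{claim} is trivial. Second, the lower bound in $\rho(\partial g_0/\partial y)=\Theta(1)$ applies at the points where stability is imposed. Note also that $\dot\alpha$ is eventually positive, since it is monotonic and $\alpha\to\infty$. Hence there are $k_0$ and $c>0$ such that
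\begin{equation}\label{lower}
  \dot\alpha(t_k)>0,\qquad
  \rho\Bigl(\frac{\partial g_0}{\partial y}\bigl(y^{(k)},\alpha(t_k)\bigr)\Bigr)\ge c
  \qquad(k\ge k_0).
\end{equation}
We use no other property of $g_0$.

\begin{thm}\label{main}
Assume \textup{(A1)--(A3)}, take $k_0$ and $c$ as in \eqref{lower}, and put $C=r/c$. Then for every $\varepsilon>0$,
\begin{equation}\label{bound}
  \alpha(t_{k_0+k})-\alpha(t_{k_0})\le(C+\varepsilon)k
\end{equation}
holds for all $k\ge1$ outside a set $B$ with
\begin{equation}\label{length}
  \sum_{k\in B}h_{k_0+k+1}\le\frac{C^2}{\varepsilon\,\dot\alpha(t_{k_0})}.
\end{equation}
In particular, $\liminf_{k\to\infty}\alpha(t_k)/k\le C$.
\end{thm}

Thus the steps that start at a grid point violating \eqref{bound} fill only a finite length of the infinite time axis. This suffices to justify the essential convergence rate. After $k$ steps the rescaled ODE promises an error of order $\beta(\alpha(t_k))$. If $\beta$ is positive and nonincreasing and $M>C$, this quantity is at least $\beta(Mk)$ infinitely often. So it is never $\mathrm{o}(\beta(Mk))$, where $\beta(Mk)$ is what $g_0$ itself promises with the constant step size $M$.

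\begin{rem}
In \cite[Theorem~2]{USM25} the objective function and the initial point range over given sets. Assumption~(iii) there provides, for every $c<1$, a choice of them for which \eqref{lower} holds. Given $\varepsilon>0$, take $c<1$ with $r/c<r+\varepsilon$. Theorem~\ref{main} then gives $\alpha(t_k)\le(r+\varepsilon)k$ for infinitely many $k$, which is the conclusion of that theorem.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{main}]
Shift the indices so that $k_0=0$ (now $t_0$ need not be $0$). Write $a_k=\dot\alpha(t_k)$, and let $B$ be the set of $k\ge1$ violating \eqref{bound}. By \eqref{radius} and \eqref{lower},
\begin{equation}\label{step}
  h_{k+1}a_k\le C\qquad(k\ge0).
\end{equation}
If $\dot\alpha$ is nonincreasing, then $\alpha(t_k)-\alpha(t_{k-1})\le h_ka_{k-1}\le C$, and $B$ is empty. So let $\dot\alpha$ be nondecreasing. Then
\begin{equation}\label{inc}
  \alpha(t_k)-\alpha(t_{k-1})\le h_ka_k\le C\frac{a_k}{a_{k-1}}\qquad(k\ge1).
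\end{equation}
Define
\[
  u_k=\max\bigl\{0,\ \alpha(t_k)-\alpha(t_0)-(C+\varepsilon)k\bigr\},
  \qquad V_k=\frac{u_k+C}{a_k}>0 .
\]
Let $k\ge1$. If $k\notin B$, then $V_k=C/a_k\le C/a_{k-1}\le V_{k-1}$. If $k\in B$, then \eqref{inc} gives $u_k+C\le u_{k-1}+Ca_k/a_{k-1}-\varepsilon$. Dividing by $a_k$, and using $a_k\ge a_{k-1}$ and \eqref{step}, we get
\[
  V_k\le\frac{u_{k-1}}{a_k}+\frac{C}{a_{k-1}}-\frac{\varepsilon}{a_k}
  \le V_{k-1}-\frac{\varepsilon}{C}\,h_{k+1}.
\]
Summing over $k$ yields $\frac{\varepsilon}{C}\sum_{k\in B}h_{k+1}\le V_0=C/a_0$, which is \eqref{length}. Since $\sum_kh_k=\infty$, infinitely many $k$ lie outside $B$. As $\varepsilon$ is arbitrary, the last assertion follows.
\end{proof}

A little regularity of the rescaling, or of the grid, gives a linear bound at every step.

\begin{cor}\label{all}
Assume \textup{(A1)--(A3)} and one of the following:
\begin{itemize}
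\item[(a)] $\dot\alpha(t)=\Order{\alpha(t)}$ as $t\to\infty$;
\item[(b)] $1/\dot\alpha$ is convex for large $t$;
\item[(c)] $h_k=\Order{h_{k+1}}$.
\end{itemize}
Then \eqref{claim} holds, with no exceptional set.
\end{cor}

\begin{proof}
We keep the notation of the preceding proof. The claim was shown there for nonincreasing $\dot\alpha$, so let $\dot\alpha$ be nondecreasing. By \eqref{inc}, the claim holds whenever $a_k/a_{k-1}$ is bounded. In particular, we may assume $\dot\alpha\to\infty$.

(a) Let $\dot\alpha\le K\alpha$ for large $t$. The validity of \eqref{claim} does not depend on $k_0$, so we may increase $k_0$ until $a_0\ge2CK$ and $a_k\le K\alpha(t_k)$ for all $k\ge0$. Then $V_k\le V_0$ gives $u_k\le Ca_k/a_0\le\alpha(t_k)/2$. Hence $\alpha(t_k)\le2\alpha(t_0)+2(C+\varepsilon)k$.

(b) Put $w=1/\dot\alpha$. For large $k$, convexity gives $w(t_{k-1})-w(t_k)\le h_k\bigl(w(t_{k-1}-1)-w(t_{k-1})\bigr)$. Multiplying by $a_{k-1}$ and using \eqref{step}, we obtain $1-a_{k-1}/a_k\le Cw(t_{k-1}-1)\to0$. Hence $a_k/a_{k-1}$ is bounded.

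(c) By \eqref{inc} and \eqref{step}, $\alpha(t_k)-\alpha(t_{k-1})\le h_ka_k\le Ch_k/h_{k+1}=\Order{1}$.
\end{proof}

\section{Illustrating examples}

The typical rescalings of~\cite{USM22}, normalized so that $\alpha(0)=0$, are $t^p$ with $p>0$, $\re^t-1$ and $\log(1+t)$. All of them satisfy~(a). The much faster rescaling $\exp(\re^t)-\re$ satisfies~(b). For these, \eqref{claim} holds on every stable grid.

To see what cannot be improved in Theorem~\ref{main}, take $f(x)=x^2/4$ on $\RR$ and its gradient flow $g_0(y,t)=-y/2$. This is a proper representative, and its spectral radius equals $c=1/2$ everywhere. We use the explicit Euler method, so that $C=4$. Condition (A3) now reads $h_k\dot\alpha(t_{k-1})\le4$. The choice $\alpha(t)=t$, $h_k=4$ gives $\alpha(t_k)=Ck$, so the constant $C$ is optimal.

Next we show that the exceptional set is necessary. For the same problem and method, choose the step sizes by
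\begin{equation}\label{rule}
  h_k=\frac{1}{\max\{1,\dot\alpha(t_{k-1})\}},\qquad t_0=0.
\end{equation}
This rule satisfies (A3) for every member of $[g_0]$.

\begin{prop}\label{counter}
Let $\varphi(1),\varphi(2),\dots$ be arbitrary positive integers. There is a $C^\infty$ time rescaling $\alpha$ with positive nondecreasing $\dot\alpha$ such that the grid \eqref{rule} satisfies $t_k\to\infty$ and
\[
  \alpha(t_k)\ge\varphi(k)\quad\text{for infinitely many }k.
\]
For $\varphi(k)=k^2$, therefore, \textup{(A1)--(A3)} hold and \eqref{claim} fails for every $k_0$.
\end{prop}

\begin{proof}
Define integers by
\[
  n_0=2,\qquad N_j=n_0+\dots+n_j,\qquad n_{j+1}=2n_j\varphi(N_j)\qquad(j\ge0).
\]
Since $n_{j+1}>n_j$, there is a nondecreasing $C^\infty$ function $a$ on $\RR_{\ge0}$ such that, for every $j\ge0$,
\[
  a(t)=
  \begin{cases}
    n_j, & j\le t\le j+1-1/n_j,\\
    n_{j+1}, & j+1-1/(2n_j)\le t\le j+1.
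  \end{cases}
\]
Put $\alpha(t)=\int_0^ta(s)\,\mathrm{d}s$. We have $\dot\alpha(j+i/n_j)=n_j$ for $i=0,\dots,n_j-1$. By induction, \eqref{rule} cuts each interval $[j,j+1]$ into $n_j$ equal steps. Hence $t_{N_j}=j+1\to\infty$. The second half of the last of these steps already gives
\[
  \alpha(t_{N_j})\ge\frac{n_{j+1}}{2n_j}=\varphi(N_j).\qedhere
\]
\end{proof}

\begin{rem}
Let $i_1<i_2<\cdots$ be the indices at which $E_i=\dot\alpha(t_i)/\dot\alpha(t_{i-1})$ is large. The proof in~\cite{USM22} treats the sum of the gaps $i_{m+1}-i_m$ over $i_m\le k_0+k$ as $\Order{k}$. But the last gap extends beyond step $k_0+k$; in our example, at step $N_j$ it equals $n_{j+1}$. The proof in~\cite{USM25} avoids this by passing to a subsequence, and reduces its claim to $E_{i_m}/(i_{m+1}-i_m)\to0$. That limit can fail too: under \eqref{rule}, let $\dot\alpha$ double in each of two consecutive steps, stay constant for one unit of time, and repeat this pattern. The statement of \cite[Theorem~2]{USM25} is nevertheless correct, by Theorem~\ref{main}.
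\end{rem}

Proposition~\ref{counter} does not produce a fast optimization method. Its iterates are $y^{(k)}=2^{-k}y^{(0)}$ whatever $\varphi$ is, because the Euler method does not see the growth of $\dot\alpha$ inside a step. The example affects the form of the estimate \eqref{claim}, while Theorem~\ref{main} preserves its intended consequence: a rescaling with monotonic derivative cannot stay ahead of the essential convergence rate on a stable grid.

\end{document}
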